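\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Non-Linear Computation Broadcast: Within $6/5$ for Two Users,
with Alphabet-Free Gaps for $K$ Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node observes an i.i.d.\ finite-alphabet source and sends one message to $K$ users. Each user knows one function of the source and must recover another with vanishing block error probability. For all distributions and demands, we bound the gap between the optimal rate $R^*$ and the single-letter characteristic-graph rate $R_{ach}$ of Deylam Salehi, Kizhakke Purakkal and Malak. For two users we prove $R_{ach}\le\frac65R^*$, and show that the constant cannot be less than $8/7$. For $K$ users, a new single-letter converse and an example place the worst-case ratio between $K-1$ and $K-1+1/(K^2-K+1)$. Let $\Delta$ be the sum over the users of the difference between $R^*$ and the rate that user would need alone. The graph scheme can lose nearly $(K-2)\Delta$ bits, whereas a layered single-letter scheme always loses $O(\log^2K)\Delta$. Finally, a semidefinite converse for two users shows that the optimal rate of the ternary AND/OR problem, left open by Sun and Jafar, is $4/9$ bits.
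\end{abstract}

\section{Introduction}
In caching and distributed computing, a server often answers several different queries over one shared link. The users already hold part of the data, so one transmission may help several of them. Computation broadcast~\cite{SJ} asks for the smallest rate that meets all the demands. For linear demands, the savings can be sought among subspaces. General demands have no such structure, and it is hard to tell how far a given scheme is from optimal.

\subsection{Motivation and Contributions}
The main theorem of~\cite{DKM} gives a single-letter achievable rate $R_{ach}$ for arbitrary demands, together with a lower bound. The gap between them is left open there. As printed, the lower bound minimizes over an unconstrained auxiliary variable and equals zero. If that variable must let every user decode, the expression becomes $R_{ach}$, which Examples~\ref{ex-swap} and~\ref{ex-rare} show is not a lower bound. To our knowledge, the best published guarantee for all instances is the factor $K$ obtained by serving the users separately.

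Our contributions, all for i.i.d.\ sources on finite alphabets, are the following.
\begin{itemize}
\item For two users, $R_{ach}$ is within a factor $6/5$ of the optimal rate $R^*$ (Theorem~\ref{main}(b)). The ratio can be as large as $8/7-o(1)$ (Example~\ref{ex-swap}).
\item For $K$ users, we give a single-letter converse that determines the worst case of $R_{ach}/R^*$ up to an additive $1/(K^2-K+1)$ (Theorem~\ref{main}(a),(c) and Example~\ref{ex-rare}).
\item A layered scheme is never worse than $R_{ach}$ and can be better by a factor $\Omega(K/\log^2K)$. It lowers the worst-case additive loss from $\Theta(K)\Delta$ to $O(\log^2K)\Delta$, where $\Delta$ is the total excess of $R^*$ over the single-user rates (Theorem~\ref{main}(d)).
\item When the single-user rates are equal, we determine when the cut-set bound is tight (Proposition~\ref{prop-gk}). We also solve the two-user $q$-ary AND/OR problem with uniform independent datasets (Example~\ref{ex-andor} and Proposition~\ref{prop-sdp}).
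\end{itemize}

\subsection{State of the Art}
\textbf{Computation broadcast:}
Sun and Jafar~\cite{SJ} gave a two-user converse, proved it tight for linear instances but not in general, and posed the ternary AND/OR problem. The three-user linear case is solved in~\cite{YJ}. Ravi and Dey~\cite{RD} gave sufficient conditions for the cut-set bound to be tight under complementary side information. The scheme of~\cite{DKM} builds on characteristic graphs~\cite{Kor,OR}. The extended version~\cite{MKD} adds multi-letter converses, and bounds on the additive gap for binary datasets with three or four users.

\textbf{Source coding for several decoders:}
Layered binning is due to Heegard and Berger~\cite{HB}, and was developed for many decoders in~\cite{TCG,UW}. Our layered scheme is of this known type; the guarantee on its rate is new. The converses closest to ours are~\cite{TOW,BZ}. They are tight for two decoders under an ordering of the side information or of the demands, and~\cite{BZ} uses the Csisz\'ar sum identity much as we do. We assume no ordering.

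\textbf{Interpolation and repeated games:}
The identity in Lemma~\ref{lem-int}(i) is a continuous form of the Csisz\'ar sum identity~\cite{EK}, akin to the area theorem~\cite{AKB}. Revealing a randomly chosen user's view in each coordinate comes from Raz's work on parallel repetition~\cite{Raz}. Relaxing all demands but one was suggested by the relaxation of Dinur and Steurer~\cite{DS}. Proposition~\ref{prop-sdp} adapts the tensor product method of~\cite{Lov,FL}. Example~\ref{ex-swap} borrows from~\cite{Fei} the idea of answering one coordinate with the question of another.

\section{System Model}
The master node holds $n$ i.i.d.\ copies $X^n$ of a tuple $X$ of datasets, with an arbitrary probability mass function (PMF) of finite support $\mathcal X$. The side information $S_i$ and the demand $F_i$ of user $i\in[K]$ are functions of $X$. This is the model of~\cite{DKM}, since any function of $X$ can be stored as further datasets. Put
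\[
A_i=(S_i,F_i),\qquad h_i=H(F_i\mid S_i).
\]
Rates are in bits, $\log=\log_2$, and $\bar t=1-t$. The optimal rate $R^*$ is the infimum of the rates at which every user $i$ can recover $F_i^n$ from the message and $S_i^n$ with vanishing block error probability. The cut-set bound is $R^*\ge\max_ih_i$.

The master can detect a decoding error and append $X^n$ when one occurs, as in~\cite[Theorem~1]{SJ}. Hence, for every $R>R^*$, there are $n$ and a function $M$ of $X^n$ with
\begin{equation}\label{code}
H(M)\le nR,\qquad H(F_i^n\mid M,S_i^n)=0\quad\text{for all }i .
\end{equation}

\begin{defi}[\textbf{Characteristic and broadcast graphs}~\cite{OR,DKM}]
The graph $G_i$ on $\mathcal X$ joins two points that have the same $S_i$ and different $F_i$. The broadcast graph $G$ is the union of the $G_i$.
\end{defi}

An \emph{auxiliary} is the output of a channel with input $X$. An auxiliary $W$ \emph{serves} user $i$ if $H(F_i\mid S_i,W)=0$. Equivalently, the support of $X$ given each value of $W$ is independent in $G_i$. The achievable rate of~\cite[Theorem~1]{DKM} is
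\begin{equation}\label{ach}
R_{ach}=\min_{W\text{ serves all}}\ \max_i I(X;W\mid S_i)
=\max_{\lambda}\ \min_{W\text{ serves all}}\ \sum_i\lambda_iI(X;W\mid S_i),
\end{equation}
where $\lambda$ ranges over PMFs on $[K]$. Indeed, by data processing, each value of $W$ can be replaced by a maximal independent set (MIS) of $G$ containing the corresponding support. On this fixed alphabet the conditional mutual informations are continuous and convex in $P_{W|X}$. We may therefore time-share, that is, average channels, and apply the minimax theorem. The same holds for auxiliaries serving any given set of users.

For an auxiliary $U$, define its useful part, its overhead, and the residual demand at user $i$ by
\[
u_i(U)=I(F_i;U\mid S_i),\qquad \ell_i(U)=I(X;U\mid A_i),\qquad p_i(U)=h_i-u_i(U).
\]
Then $I(X;U\mid S_i)=u_i(U)+\ell_i(U)$. The \emph{product} of several auxiliaries is their tuple, drawn independently given $X$. Its overhead is at most the sum of their overheads, and its useful part is at least the largest of theirs.

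\begin{lem}\label{lem-comp}
For every auxiliary $U$ and $T\subseteq[K]$, some $W$ serves all users in $T$ and satisfies
$\ell_i(W)\le\ell_i(U)+\sum_{j\in T\setminus\{i\}}p_j(U)$ for all $i\in[K]$.
\end{lem}
\begin{proof}
We use functional representation~\cite[Appendix~B]{EK}. Let $V_j$ be a table indexed by the values $s$ of $S_j$. Its entry at $S_j$ is $F_j$, and every other entry is drawn independently from $P_{F_j|U,S_j=s}$. Given $U$, the table is independent of $S_j$, and given $(U,A_j)$ it is independent of $X$. Thus $I(X;V_j\mid U,A_j)=0$ and $I(X;V_j\mid U,A_i)\le I(X;V_j\mid U)=p_j(U)$. Take $W=(U,(V_j)_{j\in T})$, with the tables independent given $(X,U)$.
\end{proof}

\begin{defi}[\textbf{Layered rate}]
Let $\mathcal T$ be a family of nonempty subsets of $[K]$, any two of which are nested or disjoint. Let $(U_T)_{T\in\mathcal T}$ be independent given $X$, such that $(U_T)_{T\ni i}$ serves user $i$ for each $i$. Write $U_{\supset T}$ for the auxiliaries of the proper supersets of $T$. Then
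\begin{equation}\label{lay}
R_{lay}=\min_{\mathcal T,\,(U_T)}\ \sum_{T\in\mathcal T}\ \max_{i\in T}I(X;U_T\mid S_i,U_{\supset T}).
\end{equation}
\end{defi}
The support lemma~\cite[Appendix~C]{EK}, applied to one $U_T$ at a time, shows that alphabets of size $|\mathcal X|+K^2+K$ suffice.

\section{Computation Broadcast: Examples}
The graph scheme is optimal in the first example. The other two limit the constants in Theorem~\ref{main}.

\begin{ex}[\textbf{$2$-user AND/OR computation broadcast}]\label{ex-andor}\normalfont
Let $S_1,S_2$ be independent and uniform on $\{0,\dots,q-1\}$, $q\ge3$, and let $X=(S_1,S_2)$. The demands are the indicators $F_1=1\{X=(0,1)\}$ and $F_2=1\{X=(1,0)\}$. For $q=3$, this is the open problem of~\cite[Section~2.4.4]{SJ}, after swapping the labels $0$ and $1$ of $S_2$ and complementing $F_1$.

Put $a=q-1$, $b=q-2$ and $c=2q-3$, and let $k,k'$ denote symbols that are at least $2$. Define a binary $W$ by the following values of $P(W=1\mid S_1,S_2)$:
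\[
\begin{array}{c|ccc|c}
S_1\backslash S_2&0&1&k'&P(W=1\mid S_1)\\ \hline
0&0&1&0&1/q\\
1&1&c/a^2&1/a&c/a^2\\
k&0&1/a&1/(2a)&1/(2a)
\end{array}
\]
It serves both users and is symmetric in them. Summing divergences row by row,
\[
q^2I(X;W\mid S_i)=\Big[\log q+a\log\tfrac qa\Big]
+\Big[\log\tfrac{a^2}c+\tfrac ba\log\tfrac ac+\tfrac{b^2}a\log\tfrac ab\Big]
+b\Big[\log\tfrac{2a}c+\tfrac1a+\tfrac ba\log\tfrac{2b}c\Big].
\]
Collecting terms gives
\begin{equation}\label{andor}
R^*\le R_{ach}\le\frac{q\log q+a\log a-c\log c+2b}{q^2}.
\end{equation}
Section~\ref{sec-main} shows that equality holds. For $q=3$ the rate is $4/9$, while the converse of~\cite{SJ} and the genie-aided bound of~\cite{DKM} give $h_1\approx0.306$.
\end{ex}

We will twice use the following consequence of Jensen's inequality. If $Q$ is a PMF on pairs with marginals $Q_1,Q_2$, and the matrix $B\ge0$ is positive on the support of $Q$, then
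\begin{equation}\label{jensen}
H(Q)-\tfrac12H(Q_1)-\tfrac12H(Q_2)+\E_Q\log B
\le\log\sum_{x,y}B(x,y)\sqrt{Q_1(x)Q_2(y)} .
\end{equation}

\begin{ex}[\textbf{$2$ users with ratio at least $8/7-o(1)$}]\label{ex-swap}\normalfont
Let $\iota(s_1,f_1,s_2,f_2)=(f_1,s_1,f_2,s_2)$ act on $[L]^4$. Form $\mathcal X$ by keeping each orbit independently with probability $L^{-1/2}$. For maps $g_1,g_2:[L]\to[L]$, let
$B_g(x,y)=1\{(x,g_1(x),y,g_2(y))\in\mathcal X\}$. With probability tending to one as $L\to\infty$,
\[
|\mathcal X|=(1+o(1))L^{7/2},\qquad \max_g\|B_g\|\le\sqrt L+2\sqrt{3L\ln L},
\]
where $\|\cdot\|$ is the spectral norm. The first claim follows from Chebyshev's inequality. For the second, fix unit vectors $v,w$. Then $v^{\mathsf T}(B_g-\E B_g)w$ is a combination of centered orbit indicators whose squared coefficients sum to at most $2$. By Hoeffding's inequality, it exceeds $\sqrt{3L\ln L}$ with probability at most $L^{-3L}$. Take a union bound over the $L^{2L}$ choices of $g$ and over $v,w$ in a $\frac14$-net of size at most $9^L$. The norm is at most twice the maximum over the net, and $\|\E B_g\|=\sqrt L$.

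Fix such a set, and let $X=(S_1,F_1,S_2,F_2)$ be uniform on it. If $W$ serves both users, each value of $W$ determines maps with $F_i=g_i(S_i)$. Applying~\eqref{jensen} to the conditional law of $(S_1,S_2)$ gives $\frac12\sum_iH(X\mid S_i,W)\le\log\max_g\|B_g\|$. Since $H(X\mid S_i)\ge\log(|\mathcal X|/L)$,
\[
R_{ach}\ge(2-o(1))\log L .
\]

Now code two blocks $X^n,\tilde X^n$ together. With high probability, changing at most $n^{2/3}$ letters turns $\tilde X^n$ into a rearrangement of $\iota(X^n)$. The master sends their positions and their old and new values in $o(n)$ bits. A uniform permutation performs the rearrangement with probability at least $|\mathcal X|^{-n}$. By a union bound, a fixed list of $O(n)|\mathcal X|^n$ permutations covers all such pairs of sequences. The master sends an index in this list. Each user then reads its demands in one block from its side information in the other. Hence $R^*\le\frac12\log|\mathcal X|=(\frac74+o(1))\log L$.
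\end{ex}

\begin{ex}[\textbf{$K$ users with ratio at least $K-1-o(1)$}]\label{ex-rare}\normalfont
Let $X=(C,Z)$, where $C=(C_1,\dots,C_K)$ consists of independent fair bits. Independently of $C$, the state $Z$ equals each ordered pair $(i,k)$, $i\ne k$, with probability $\epsilon$, and equals $0$ otherwise. User $i$ demands $(C_k)_{k\ne i}$. Its side information is the same tuple, with $C_k$ erased when $Z=(i,k)$. Thus $h_i=(K-1)\epsilon$. Binning each $C_k^n$ separately~\cite{SW} gives $R^*\le K\epsilon$. We claim that
\begin{equation}\label{rare}
\liminf_{\epsilon\to0}R_{ach}/\epsilon\ge K(K-1).
\end{equation}

Pass to a sequence attaining the lower limit along which optimal channels onto the MISs converge. Let $Q_{c,z}$ be the limiting law of $W$ given $X=(c,z)$. By Lemma~\ref{lem-comp} with constant $U$, $R_{ach}\le\sum_ih_i\to0$. So $Q_{c,0}$ does not depend on $c_i$ for any $i$, and equals a fixed law $Q$. Consequently $P_{W|S_1=s}\to Q$ whenever $s$ contains no erasure.

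Write $I(X;W\mid S_1)=\E\,D(P_{W|X}\|P_{W|S_1})$. Each state $(1,k)$ contributes at least $\epsilon$, since user $1$ decodes the erased bit. For a state $z=(j,k)$ with $j\ne1$, let $c,c'$ differ only in bit $k$. The points $(c,z)$ and $(c',z)$ are adjacent in $G_j$, so $Q_{c,z}$ and $Q_{c',z}$ have disjoint supports. Therefore $D(Q_{c,z}\|Q)+D(Q_{c',z}\|Q)\ge2$. By lower semicontinuity, this state contributes at least $(1-o(1))\epsilon$. Summing over the $K(K-1)$ states proves~\eqref{rare}.
\end{ex}

\section{$K$-User Computation Broadcast: Achievability and Converse Bounds}\label{sec-main}
Our lower bound asks an auxiliary to serve one user with small overhead at the others:
\begin{equation}\label{con}
R_{con}=\max_{\substack{j\in[K]\\ \emptyset\ne T\subseteq[K]\setminus\{j\}}}\ \min_{W\text{ serves }j}\
\max\Big\{I(X;W\mid S_j),\ \frac1{|T|}\Big(\sum_{k\in T}h_k+\max_{i\in T}\ell_i(W)\Big)\Big\}.
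\end{equation}
Each minimum is a convex program over the MISs of $G_j$. Taking $T=\{i\}$ and using $\ell_i(W)\ge H(F_j\mid S_j,A_i)$ recovers the converse of~\cite{SJ}.

\begin{theo}\label{main}
Consider any computation broadcast problem with $K\ge2$ users and an i.i.d.\ finite-alphabet source. Let $\Delta=\sum_i(R^*-h_i)$ and $d=\lceil\log K\rceil$.
\begin{enumerate}
\item[(a)] $R_{con}\le R^*\le R_{lay}\le R_{ach}$.
\item[(b)] If $K=2$, then $R_{ach}\le\frac65R^*$. For every $K$, $R_{lay}\le\frac{3K+2}5R^*$.
\item[(c)] $R_{ach}\le\big(K-1+\frac1{K^2-K+1}\big)R_{con}$, and $R_{ach}\le R^*+(K-1)\Delta$.
\item[(d)] $R_{lay}\le\max_ih_i+(d+3)^2\Delta\le R^*+(d+3)^2\Delta$.
\end{enumerate}
\end{theo}

By Example~\ref{ex-swap}, the constant $6/5$ cannot be lowered below $8/7$. In Example~\ref{ex-rare}, $R^*\le K\epsilon$ and $\Delta\le K\epsilon$. Hence the two coefficients in (c) cannot be lowered below $K-1$ and $K-2$, respectively. For small $\epsilon$, that example and (d) give $R_{ach}/R_{lay}=\Omega(K/\log^2K)$.

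The proof extracts a continuous family of auxiliaries from a block code. Fix $R>R^*$ and $M$ as in~\eqref{code}, and put $e_i=R-h_i>0$. A \emph{pattern} $\pi$ is a PMF on the list of functions $S_1,\dots,S_K,A_1,\dots,A_K,X$. The point mass at a function $O$ is written $\pt O$. Draw $O_1,\dots,O_n$ i.i.d.\ from $\pi$, independently of $X^n$, and let $Y_k=(O_k,O_k(X_k))$, where $X_k$ is the $k$-th source letter. With $\tau$ uniform on $[n]$ and independent of the rest, set
\[
\Phi(\pi)=\tfrac1nH(M\mid Y^n),\qquad U_\pi=\big(\tau,M,(Y_k)_{k\ne\tau}\big).
\]
We view $U_\pi$ as an auxiliary for $X=X_\tau$, and write $u_i(\pi)$ for $u_i(U_\pi)$, and so on. For a second pattern $\nu$, let
\[
\ell(\pi;\nu)=\sum_O\nu(O)\,I(X;U_\pi\mid O(X)),\qquad
\Lambda_\nu(s)=\ell(s\nu+\bar s\pt X;\nu).
\]
By~\eqref{code}, $\Phi(\pt{S_i})=h_i+\Phi(\pt{A_i})\le R$. Thus $\Phi(\pt{A_i})\le e_i$. Also $\Phi(\pt X)=0$.

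\begin{lem}\label{lem-int}
The following hold for all patterns.
\begin{enumerate}
\item[(i)] Along $\pi_s=s\nu+\bar s\nu'$, we have $\frac d{ds}\Phi(\pi_s)=\ell(\pi_s;\nu)-\ell(\pi_s;\nu')$.
\item[(ii)] $\Lambda_\nu$ is nonincreasing, $\int_0^1\Lambda_\nu=\Phi(\nu)$, and $\ell(s\nu+\bar s\nu';\nu)\le\Lambda_\nu(s)\le\Phi(\nu)/s$.
\item[(iii)] If $\nu=\sum_{k\in T}\theta_k\pt{A_k}$, then $\Phi(\nu)\le\sum_{k\in T}e_k$.
\item[(iv)] Let $\pi_s=s\pt{A_j}+\bar s\nu$, $\pi_s^-=s\pt{S_j}+\bar s\nu$ and $\gamma(s)=\Phi(\pi_s^-)-\Phi(\pi_s)$. Then $\gamma(0)=0$, $\gamma(1)=h_j$, $\ell_j(\pi_s^-)\le\ell_j(\pi_s)$, and
\begin{gather}
s\,u_j(\pi_s^-)\le\gamma(s)\le s\,u_j(\pi_s),\label{sand}\\
\gamma'(s)\le u_j(\pi_s^-)-\ell(\pi_s^-;\nu)+\ell(\pi_s;\nu),\label{leg}\\
p_j(\pi_s)\le\big(1+\ln(1/s)\big)\Phi(\nu).\label{resid}
\end{gather}
\end{enumerate}
\end{lem}
\begin{proof}
(i) The entropy $H(M\mid Y^n)$ is affine in the law of each $O_k$. Write $Y_{-k}=(Y_l)_{l\ne k}$. Fixing $O_k=O$ gives the value
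\[
I(X_k;M\mid O(X_k),Y_{-k})+H(M\mid X_k,Y_{-k}).
\]
The second term does not depend on $O$. Since $Y_{-k}$ is independent of $X_k$, the first term averages over $k$ to $I(X;U_\pi\mid O(X))$. The product rule now gives (i).

Next, suppose that $\tilde\pi$ arises from $\pi$ by moving mass from some functions to functions that determine them. Then each $Y_k$ under $\pi$ can be simulated from its counterpart under $\tilde\pi$. So $U_\pi$ is a degraded version of $U_{\tilde\pi}$, and every $u_i$ and $\ell(\cdot\,;\nu)$ is at least as large at $\tilde\pi$. We call this \emph{monotonicity}.

(ii) The integral follows from (i) with $\nu'=\pt X$. Monotonicity shows that $\Lambda_\nu$ is nonincreasing and gives the first inequality. The second follows from $s\Lambda_\nu(s)\le\int_0^1\Lambda_\nu$.

(iii) By (ii), $\Phi(\nu)=\int_0^1\Lambda_\nu\le\sum_k\int_0^1\theta_k\Lambda_{\pt{A_k}}(s\theta_k)\,ds\le\sum_{k\in T}e_k$.

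(iv) The endpoint values are immediate, and $\ell_j(\pi_s^-)\le\ell_j(\pi_s)$ by monotonicity. By (i), $\gamma(s)$ is $s$ times the average of $u_j$ on the segment from $\pi_s^-$ to $\pi_s$. Monotonicity then gives~\eqref{sand}. Again by (i),
\[
\gamma'(s)=u_j(\pi_s^-)+\ell_j(\pi_s^-)-\ell(\pi_s^-;\nu)-\ell_j(\pi_s)+\ell(\pi_s;\nu),
\]
which gives~\eqref{leg}. Together with (ii), these two bounds imply $(\gamma(t)/t)'\le\Lambda_\nu(\bar t)/t$. Therefore
\[
p_j(\pi_s)\le\gamma(1)-\frac{\gamma(s)}s
\le\int_s^1\Big(\Lambda_\nu(\bar t)+\frac{\bar t\Lambda_\nu(\bar t)}t\Big)dt
\le\big(1+\ln(1/s)\big)\Phi(\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
\emph{Achievability.} The family $\mathcal T=\{[K]\}$ gives $R_{lay}\le R_{ach}$. The bound $R^*\le R_{lay}$ is the standard layered binning argument~\cite{HB,TCG}. Let $R_T$ be the term of $T$ in~\eqref{lay}. For each $T$, draw $2^{n(I(X;U_T)+\epsilon)}$ codewords i.i.d.\ from $P_{U_T}$, and place them at random in $2^{n(R_T+2\epsilon)}$ bins.

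For each $T$ in turn, the master picks a codeword jointly typical with $X^n$ and the earlier codewords, and sends its bin index. The covering lemma~\cite[Lemma~3.3]{EK} applies because the $U_T$ are independent given $X$. User $i$ decodes the sets containing $i$ from largest to smallest. The packing lemma~\cite[Lemma~3.1]{EK} applies because $I(X;U_T)-R_T\le I(U_T;S_i,U_{\supset T})$. Typical sequences contain only letters of positive probability, so the decoded codewords and $S_i^n$ determine $F_i^n$.

\emph{Converse.} Fix $j$, $T$ and a PMF $\theta$ on $T$, and use Lemma~\ref{lem-int}(iv) with $\nu=\sum_{i\in T}\theta_i\pt{A_i}$. Extend $U_{\pi_s^-}$ to serve user $j$ by Lemma~\ref{lem-comp}, and time-share over $s$ uniform on $[0,1]$. The resulting $W$ has $\ell_j(W)\le\int_0^1\ell_j(\pi_s)\,ds\le e_j$, so $I(X;W\mid S_j)\le R$. Integrating~\eqref{leg} and using (ii) and (iii),
\[
\sum_{i\in T}\theta_i\ell_i(W)\le\int_0^1\big(\ell(\pi_s^-;\nu)+p_j(\pi_s^-)\big)ds
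\le\int_0^1\ell(\pi_s;\nu)\,ds\le\Phi(\nu)\le\sum_{k\in T}e_k .
\]
Apply the minimax theorem on the compact convex set of channels onto the MISs of $G_j$ with $X\in W$ and $I(X;W\mid S_j)\le R$. It yields one $W$ with $\ell_i(W)\le\sum_{k\in T}e_k$ for all $i\in T$. Hence $R_{con}\le R$, and we let $R\downarrow R^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $K=2$ and fix $\lambda$ in~\eqref{ach}. By symmetry, assume $\lambda_1\le\lambda_2$.

\emph{Savings of an auxiliary.} For $J\in\{\{1\},\{2\},\{1,2\}\}$, define
\[
g_J(U)=\sum_{j\in J}\lambda_{3-j}u_j(U)-\lambda_1\ell_1(U)-\lambda_2\ell_2(U).
\]
By Lemma~\ref{lem-comp}, $U$ extends to a $W$ that serves both users with $\sum_i\lambda_iI(X;W\mid S_i)\le h_1+h_2-g_{12}(U)$. By time sharing, it suffices to choose $U$ at random so that
\begin{equation}\label{goal}
\E\,g_{12}(U)\ge h_1+h_2-\tfrac65R .
\end{equation}
Note that the product of $U$ and $U'$ has $g_{12}\ge g_1(U)+g_2(U')$.

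\emph{Three families of patterns.} For $t\in[0,1]$, let
\[
C_t=\bar t\pt{A_1}+t\pt{A_2},\qquad P_t=\bar t\pt{S_1}+t\pt{A_2},\qquad Q_t=\bar t\pt{A_1}+t\pt{S_2}.
\]
Put $\alpha(t)=\Phi(P_t)-\Phi(C_t)$ and $\beta(t)=\Phi(Q_t)-\Phi(C_t)$. These polynomials are nonnegative on $[0,1]$, with $\alpha(0)=h_1$, $\beta(1)=h_2$ and $\alpha(1)=\beta(0)=0$. Put $m(t)=\sum_i\lambda_i\ell_i(C_t)$. Lemma~\ref{lem-int}(ii) gives $\int_0^1m\le\sum_i\lambda_ie_i$, so
\begin{equation}\label{mint}
\lambda_2h_1+\lambda_1h_2-\int_0^1m\ \ge\ h_1+h_2-R .
\end{equation}
By~\eqref{sand}, $\bar t\,u_1(C_t)\ge\alpha$ and $t\,u_2(C_t)\ge\beta$. Two more uses of~\eqref{sand} show that $P_t$ also helps user $2$:
\[
t\,u_2(P_t)\ge\Phi(\bar t\pt{S_1}+t\pt{S_2})-\Phi(P_t)\ge\Phi(Q_t)-\Phi(P_t)=\beta-\alpha .
\]
Likewise $\bar t\,u_1(Q_t)\ge\alpha-\beta$. Inequality~\eqref{leg} gives $-\alpha'\le u_1(P_t)-\ell_2(P_t)+\ell_2(C_t)$, and we have $\ell_1(P_t)\le\ell_1(C_t)$. The mirror statements hold for $Q_t$. Altogether,
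\begin{equation}\label{five}
\begin{aligned}
g_1(P_t)&\ge-\lambda_2\alpha'-m, &\quad g_{12}(P_t)&\ge-\lambda_2\alpha'+\lambda_1(\beta-\alpha)/t-m,\\
g_2(Q_t)&\ge\lambda_1\beta'-m, &\quad g_{12}(Q_t)&\ge\lambda_1\beta'+\lambda_2(\alpha-\beta)/\bar t-m,\\
&&\quad g_{12}(C_t)&\ge\lambda_2\alpha/\bar t+\lambda_1\beta/t-m .
\end{aligned}
\end{equation}
If $\lambda_1\le\frac15$, take $U_{P_t}$ with $t$ uniform. By~\eqref{mint} and~\eqref{five}, $\E g_{12}\ge h_1+h_2-R-\lambda_1h_2$. This implies~\eqref{goal}, since $h_2\le R$. From now on, $r=\lambda_1/\lambda_2\in[\frac14,1]$.

\emph{Weighting the families.} Let
\[
k_1=\min\Big\{0.475,\frac1{6\lambda_1}\Big\},\qquad k_2=\frac1{6\lambda_2}=\frac{1+r}6,\qquad
\psi_\rho(t)=\int_t^1x^{\rho-1}dx .
\]
Fix a split point $s\in[0.5,0.52]$, to be chosen below, and put $a(t)=k_1\psi_r(t)/\bar t$. On $[s,1]$, give the three quantities
\[
g_{12}(P_t),\quad g_{12}(C_t),\quad g_2(Q_t)
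\qquad\text{the weights}\qquad
a(t),\quad k_1/t-a(t),\quad 1-k_1/t .
\]
The weights sum to one. They are nonnegative because $k_1\le s$ and $\psi_\rho(t)\le\bar t/t$ for all $\rho>0$. Differentiation gives $a'=ra/t-(k_1/t-a)/\bar t$. So, by~\eqref{five}, the weighted sum is at least
\[
\frac d{dt}\Big[\lambda_1\Big(1-\frac{k_1}t\Big)\beta-\lambda_2\,a\,\alpha\Big]-m .
\]
On $[0,s]$, use the mirror weights: exchange the users and replace $(t,r,k_1)$ by $(\bar t,1/r,k_2)$. Here $k_2\le\bar s$. The total weighted integral $\mathcal I$ over $[0,1]$ then satisfies
\begin{equation}\label{total}
\mathcal I\ge\lambda_1(1-k_1)h_2+\lambda_2(1-k_2)h_1-\int_0^1m
+\frac{\lambda_2\alpha(s)}{\bar s}B_1(s)+\frac{\lambda_1\beta(s)}sB_2(s),
\end{equation}
where
\[
B_1(s)=k_1\psi_r(s)+k_2-\bar s,\qquad B_2(s)=k_2\psi_{1/r}(\bar s)+k_1-s .
\]

\emph{Choosing the split point.} We find $s$ with $B_1(s),B_2(s)\ge0$. Let $\delta=1-r\in[0,\frac34]$ and
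\[
\mu(s)=-\int_0^1\ln(s+\bar sv)\,dv=1-\frac{s\ln(1/s)}{\bar s}.
\]
Then $\mu(0.52)>0.29$, $\mu(0.5)<0.5$ and $|\mu'(s)|\le1/(2s)$. The inequality $e^z\ge1+z$ gives
\[
\psi_r(s)\ge\bar s\big(1+\delta\mu(s)\big),\qquad \psi_{1/r}(\bar s)\ge s\big(1-\delta\mu(\bar s)/r\big).
\]
If $k_1=0.475$, take $s=0.52$. Indeed,
\[
B_1(0.52)\ge0.228(1+0.29\delta)+\tfrac{2-\delta}6-0.48>0,\qquad
B_2(0.52)\ge\tfrac5{24}\psi_4(0.48)-0.045>0 .
\]
Otherwise $k_1=\frac{1+r}{6r}\ge\frac{2+\delta+\delta^2}6$, and
\[
B_1(0.52)\ge0.013-0.041\delta+0.1\delta^2>0,\qquad
B_2(0.5)\ge\frac{(1+r)^2}{8r}-\frac12\ge0 .
\]
Moreover, for $s=0.5+\eta$ with $0\le\eta\le0.02$, we have $|\mu(s)-\mu(\bar s)|\le4\eta$, and so
\[
6\Big(\frac{\lambda_2B_1(s)}{\bar s}+\frac{\lambda_1B_2(s)}s\Big)
=\frac{\psi_r(s)}{r\bar s}+\frac{r\psi_{1/r}(\bar s)}s+\frac1{s\bar s}-6
\ge\delta^2-4\delta\eta+16\eta^2\ge0 .
\]
Thus the nonempty closed sets $\{B_1\ge0\}$ and $\{B_2\ge0\}$ cover $[0.5,0.52]$, and must intersect. With $s$ chosen in either case, \eqref{mint}, \eqref{total} and $\lambda_ik_i\le\frac16$ give
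\begin{equation}\label{Ibound}
\mathcal I\ge\tfrac56(h_1+h_2)-R .
\end{equation}

\emph{Building the auxiliary.} Let $w_J$ be the total weight given to terms $g_J$. Then
\[
w_{12}+w_1=s+k_1\ln(1/s),\qquad w_{12}+w_2=\bar s+k_2\ln(1/\bar s).
\]
Both are at most $0.52+0.475\ln(1/0.52)<\frac56$. We may therefore choose $U$ as follows. With probability $\frac65w_{12}$, draw one of the $g_{12}$ auxiliaries in proportion to its weight. Otherwise, take a product of two auxiliaries. For $j=1,2$, its $j$-th factor is drawn in the same way from the $g_j$ auxiliaries with conditional probability $\frac65w_j/(1-\frac65w_{12})\le1$, and is constant otherwise. Then $\E g_{12}(U)\ge\frac65\mathcal I$, and~\eqref{Ibound} gives~\eqref{goal}. Letting $R\downarrow R^*$ proves $R_{ach}\le\frac65R^*$.

For general $K$, let $\mathcal T$ consist of disjoint pairs and at most one singleton. Each pair costs at most $\frac65R^*$, and the singleton at most $R^*$. The total is at most $\frac{3K+2}5R^*$.
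\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
In this part only, put $R=R_{con}$ and $e_i=R-h_i\ge0$. Let $E=\sum_ie_i$, $\sigma=R-E$, $w_i=\sigma+e_i$ and $k=K-1$. Then $\sum_ih_i=kR+\sigma$. By~\eqref{con} with $T=[K]\setminus\{j\}$, some $W_j$ serves user $j$ with
\[
\ell_j(W_j)\le e_j,\qquad \ell_i(W_j)\le E-e_j=h_j-\sigma\quad(i\ne j).
\]
For $B\subseteq[K]$, take the product of the $W_j$, $j\in B$, and extend it by Lemma~\ref{lem-comp} to a $W$ serving all users. Then
\begin{equation}\label{subset}
I(X;W\mid S_i)\le kR+\sigma-\sigma|B|+w_i1\{i\in B\}.
\end{equation}
For $B=[K]$, the right side is $R+(K-2)E+e_i\le R^*+(K-1)\Delta$. This proves the additive bound.

For the ratio, we may assume that $\xi=R_{ach}-kR$ is positive. The choice $B=\emptyset$ gives $\sigma\ge\xi$. Relabel the users so that $w=w_1$ is the smallest $w_j$, and let $y=\sum_{j\ge2}w_j$. Put each $j$ in $B$ with probability $w/w_j$, and time-share. By~\eqref{subset} and the Cauchy--Schwarz inequality,
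\[
\xi\le w\Big(1-\sigma\sum_{j\ge2}\frac1{w_j}\Big)\le w\Big(1-\frac{\sigma k^2}y\Big).
\]
Hence $w>\xi$ and $y\ge\sigma k^2w/(w-\xi)$. Since $R=w+y-k\sigma$ and $\sigma\ge\xi$,
\[
R\ge w+\xi\Big(\frac{k^2w}{w-\xi}-k\Big)
=(w-\xi)+\frac{k^2\xi^2}{w-\xi}+(k^2-k+1)\xi\ge(k^2+k+1)\xi .
\]
Finally, $k^2+k+1=K^2-K+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
\emph{One auxiliary for each group.} Return to $R>R^*$ and $e_i=R-h_i$, and write $E_T=\sum_{i\in T}e_i$. For $|T|\ge2$, let $U_T=U_\pi$, where
\[
\pi=\sum_{i\in T}\theta_i\pt{A_i},\qquad \theta_i=\frac12\Big(\frac1{|T|}+\frac{e_i}{E_T}\Big).
\]
For $i\in T$, write $\pi=\theta_i\pt{A_i}+\bar\theta_i\nu$. Lemma~\ref{lem-int}(ii), (iii) and~\eqref{resid} give
\begin{equation}\label{group}
\ell_i(U_T)\le2E_T,\qquad p_i(U_T)\le\big(1+\ln(2|T|)\big)E_T .
\end{equation}
For $T=\{i\}$, Lemma~\ref{lem-comp} gives a $U_T$ with $\ell_i(U_T)=p_i(U_T)=0$.

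\emph{Summing over a tree.} Form $\mathcal T$ by repeatedly halving $[K]$, as evenly as possible, down to singletons. Draw the $U_T$ independently given $X$. The root contributes at most $\max_ih_i+2E_{[K]}$ to~\eqref{lay}. If $T$ has parent $T'$ and $i\in T$, then
\[
I(X;U_T\mid S_i,U_{\supset T})\le H(F_i\mid S_i,U_{\supset T})+I(X;U_T\mid A_i,U_{\supset T})
\le p_i(U_{T'})+\ell_i(U_T).
\]
By~\eqref{group}, the two children of $T'$ together contribute at most $(4+2\ln(2|T'|))E_{T'}$. The sets at depth $l$ are disjoint and have size at most $2^{d-l}$. Summing over $l=0,\dots,d-1$,
\[
R_{lay}\le\max_ih_i+\big(2+4d+d(d+3)\ln2\big)E_{[K]}\le\max_ih_i+(d+3)^2E_{[K]} .
\]
As $R\downarrow R^*$, $E_{[K]}$ tends to $\Delta$.
\end{proof}

We next consider the cut-set bound. Join two points of $\mathcal X$ if some $A_i$ takes the same value on both, and let $\Gamma$ be the connected component containing $X$. This is the G\'acs--K\"orner common part~\cite{GK} of $A_1,\dots,A_K$.

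\begin{prop}\label{prop-gk}
Suppose that $h_1=\dots=h_K=h$. Then $R^*=h$ if and only if every $F_i$ is a function of $(S_i,\Gamma)$.
\end{prop}
\begin{proof}
Since $\Gamma$ is a function of each $A_i$, we have $\ell_i(\Gamma)=0$. If $\Gamma$ serves all users, then $R_{ach}=h$. Conversely, if $R^*=h$, then $\Delta=0$, and Theorem~\ref{main}(c) gives $R_{ach}=h$. An optimal $W$ has $\ell_i(W)=0$ for all $i$, so $P_{W|X}$ is constant on each component. Two points of one component therefore share a possible value of $W$. If they have the same $S_i$, they must have the same $F_i$.
\end{proof}

The exact rate in Example~\ref{ex-andor} follows from a converse of a different kind.

\begin{prop}\label{prop-sdp}
Let $K=2$. Let $C$ be an entrywise nonnegative matrix indexed by the values of $A_1$ and $A_2$, positive on the support of $(A_1,A_2)$. Let $\Sigma_i$ be indexed by the values of $A_i$, with zero entries between values that have different $S_i$. If
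$\left(\begin{smallmatrix}\Sigma_1&C\\ C^{\mathsf T}&\Sigma_2\end{smallmatrix}\right)$ is positive semidefinite, then
\begin{equation}\label{sdp}
R^*\ge\frac12\sum_{i=1}^2H(A_1,A_2\mid S_i)
+\E\log\frac{C(A_1,A_2)}{\sqrt{\Sigma_1(A_1,A_1)\,\Sigma_2(A_2,A_2)}} .
\end{equation}
\end{prop}
\begin{proof}
Rescale rows and columns so that the block matrix has unit diagonal. It is then the Gram matrix of unit vectors $v_i(a)$. Assign to a sequence $a^n$ the tensor product $v_i(a^n)$ of its vectors. Take $M$ as in~\eqref{code}, and let $Q$ be the law of $(A_1^n,A_2^n)$ given a value of $M$. Distinct sequences in the support of $Q_i$ differ in $S_i^n$, so their vectors are orthogonal. Hence $\sum_{a^n}\sqrt{Q_i(a^n)}\,v_i(a^n)$ is a unit vector for $i=1,2$. The right side of~\eqref{jensen} with $B=C^{\otimes n}$ is the logarithm of their inner product, so it is at most zero. Averaging over $M$ and using $H(A_i^n\mid M)=H(S_i^n\mid M)$,
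\[
\frac12\sum_iH(A_1^n,A_2^n\mid S_i^n,M)\le-n\,\E\log C(A_1,A_2).
\]
The claim follows from $nR\ge\frac12\sum_iI(A_1^n,A_2^n;M\mid S_i^n)$.
\end{proof}

We apply this to Example~\ref{ex-andor}, with $a,b,c,k,k'$ as defined there. The values of $A_i$ are $0^+=(0,1)$, $0^-=(0,0)$, and one value for each nonzero symbol. Take $\Sigma_1=\Sigma_2=\Sigma$ and $C$ symmetric, with the following nonzero entries up to symmetry:
\begin{gather*}
C(0^+,1)=a,\quad C(0^-,0^-)=C(1,1)=C(0^-,k)=C(1,k)=1,\quad C(k,k')=\tfrac c{2a},\\
\Sigma(0^+,0^+)=c,\quad\Sigma(0^+,0^-)=b,\quad\Sigma(0^-,0^-)=a,\quad\Sigma(1,1)=q,\quad\Sigma(k,k)=\tfrac{qc}{2a}.
\end{gather*}
The block matrix is positive semidefinite if $\Sigma-C$ and $\Sigma+C$ are. Let $v$ have entries $x,y,z$ at $0^+,0^-,1$, and let $t$ be the sum of its other $b$ entries. Their squares sum to at least $t^2/b$. Expanding gives
\begin{align*}
v^{\mathsf T}(\Sigma-C)v&\ge b(x+y-t/b)^2+a(z-x-t/a)^2,\\
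v^{\mathsf T}(\Sigma+C)v&\ge b(x+y)^2+a(x+z)^2+(y+t)^2+(z+t)^2 .
\end{align*}
Thus~\eqref{sdp} applies, and
\begin{align*}
q^2R^*&\ge q^2\log q+2\log a+b^2\log\tfrac c{2a}
-\Big[\log c+a\log a+q\log q+qb\log\tfrac{qc}{2a}\Big]\\
&=q\log q+a\log a-c\log c+2b .
\end{align*}
Equality therefore holds in~\eqref{andor} for every $q\ge3$. In particular, the ternary AND/OR problem has optimal rate $4/9$ bits.

\textbf{Discussion.}
Theorem~\ref{main} bounds the gap left open in~\cite{DKM} with constants that do not depend on the alphabets, the distribution, or the demands. It does not determine $R^*$ in general. For two users, the worst-case value of $R_{ach}/R^*$ lies in $[8/7,6/5]$, and its exact value remains open. For $K\ge3$, we do not know whether it equals $K-1$. The bound in (d) is strongest when the single-user rates are close to $R^*$, and we do not know whether its logarithmic factors are needed.

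\end{document}
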